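# Optimal Quantization of Mixture-of-Experts with an Exact Rate–Distortion Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) models are stored at a few bits per weight, and many rules have been proposed for deciding which experts receive more bits. Judging these rules requires an information-theoretic limit. Such limits are known for linear layers, but an expert is nonlinear. We determine the asymptotic rate–distortion function of an MoE layer with two-layer experts, Gaussian weights and Gaussian tokens. The formula holds at every positive rate, for every Lipschitz activation and top-$l$ router, and for every expert width $d^{\zeta}$ with non-integer $\zeta>1$, where $d$ is the token dimension. The lower bound allows the decoder to output an arbitrary function, so it covers distillation, expert merging and low-rank factorization. A polynomial-time quantizer attains it. For ReLU experts, the formula shows that one number per expert determines the optimal allocation. It also gives a smallest useful bit-width, below which pruning neurons is strictly better than lowering their precision. In the isotropic case this bit-width exceeds $1.31$ for every activation and is about $1.39$ for ReLU.

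## 1 Introduction

A sparse MoE layer evaluates only a few experts on each token, but all experts must be kept in memory. They are therefore quantized after training, usually with a separate bit-width for each expert.

Chowdhury et al. (2026) asked which metric provably categorizes experts for this purpose. They showed that the change in router norm gives a sufficient allocation in a classification model with orthonormal tokens. Other rules use routing statistics, weight spectra or measured losses. These works do not bound how much better another method could do.

For a linear layer with Gaussian weights, the limit is given by reverse waterfilling, and Lifar et al. (2026) come within $0.255$ bit of it at high rate. Applying this limit to each matrix of an expert gives no lower bound for the expert. Only the function computed by the layer needs to be preserved. An encoder may let errors cancel between matrices, merge neurons of different experts, or switch to another architecture. We therefore ask:

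<p align="center"><em>How many bits does each expert need when every way of compressing the layer is allowed?</em></p>

We answer this question in the Gaussian weight model used for linear layers. Our contributions are as follows.

1. **The exact limit for a nonlinear MoE layer.** We prove a lower bound for all codes and give a polynomial-time code that matches it (Lemma 4.1 and Theorem 4.2). To our knowledge, this is the first exact rate–distortion function of a high-dimensional nonlinear network at finite rates.

2. **The optimal metric and a critical bit-width.** ReLU experts should be ordered by their mean squared gating value times the variances of their two weight matrices. In the optimal code, each neuron is either deleted or stored with at least a critical number of bits per weight (Corollary 4.3).

3. **Extensions.** We give upper and lower bounds for gated experts such as SwiGLU, which coincide for bilinear experts (Theorem 4.5). We also give a guarantee for non-random weights (Proposition 4.6).

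## 2 Related works

**Limits of weight quantization.** Lifar et al. (2026) and Harbuzova et al. (2026) treat linear layers with Gaussian weights. Gao et al. (2019) solve a linear model and analyze particular pruning and quantization schemes for one hidden layer. Isik et al. (2022) justify pruning through a distortion measured on the weights. The closest precedent for our critical bit-width is due to Ordentlich and Polyanskiy (2024). They show that time sharing is optimal below $0.906$ bit when the two factors of a matrix product are encoded separately. Our encoder sees all weights together, which is the main difficulty in the lower bound.

**MoE compression.** Expert-wise allocations are proposed by Huang et al. (2025), Chowdhury et al. (2026), Yang et al. (2026) and Lee et al. (2026). Lasby et al. (2025) prune experts by a router-weighted output norm that resembles our metric. Chen et al. (2026) find empirically that pruning should replace the 1-bit option. Corollary 4.3 proves a statement of this kind in our model.

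**Analysis of high-dimensional networks.** The link between polynomial width and Hermite degree is familiar from Ghorbani et al. (2021). Separating large from small correlations is standard for random overcomplete tensors (Anandkumar et al., 2015). We also use posterior replicas from statistical physics and the transport inequality of Talagrand (1996). Lemma C.3 is a tensor form of a Hadamard product inequality of Ando (1979). The main new step is Lemma C.2, which reduces an arbitrary decoder to a pair of Gram matrices.

## 3 Expert-wise quantization with neuron pruning

### 3.1 The MoE layer

A layer with $k$ experts of width $N$ maps a token $x\in\mathbb R^d$ to
$$F(x)=\sum_{s=1}^k G_s(x)\,W_2^{(s)}\sigma_s\big(W_1^{(s)}x\big),\qquad W_1^{(s)}\in\mathbb R^{N\times d},\quad W_2^{(s)}\in\mathbb R^{d\times N}.\tag{1}$$
Here $G_s(x)\in[0,1]$ is the gating value. A *neuron* is a row of $W_1^{(s)}$ together with the matching column of $W_2^{(s)}$. If the two matrices of expert $s$ have scales $\nu_s$ and $\nu_s'$, we absorb them by writing $\sigma_s(t)=\nu_s'\sigma(\nu_st)$.

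### 3.2 Codes, rate and distortion

A *code* has an encoder, which maps all expert weights to a prefix-free binary string, and a decoder, which maps the string to any function $\hat F:\mathbb R^d\to\mathbb R^d$. The two may share a random seed. The *rate* is the expected length of the string divided by the number of weights. The *distortion* is
$$D=\frac1d\,\mathbb E\,\big(F(x)-\hat F(x)\big)^\top H\,\big(F(x)-\hat F(x)\big),$$
where $H$ describes the sensitivity of later layers. We write $\Sigma$ for the token covariance.

If $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d$ with mean one, let
$$\rho_\Sigma(\beta)=\max\Big\{\frac1d\sum_l\lambda_l\big(1-4^{-\beta_l}\big):\ \beta_l\ge0,\ \frac1d\sum_l\beta_l\le\beta\Big\}.$$
This is the fraction of variance that reverse waterfilling retains at $\beta$ bits per coordinate. Define $\rho_H$ in the same way. In particular, $\rho_I(\beta)=1-4^{-\beta}$.

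### 3.3 The proposed method

Fix an integer $p\ge2$, chosen so that $d^{p-1}\ll N\ll d^p$. Let $\hat\sigma_{s,q}$ be the coefficients of $\sigma_s$ in the orthonormal Hermite basis.

**Definition 3.1.** The *kernel* and the *gain curve* of expert $s$ are
$$\kappa_s(\rho)=\mathbb E[G_s^2]\sum_{q\ge p}\hat\sigma_{s,q}^2\,\rho^q,\qquad g_s(b)=\max_{\beta_1+\beta_2=2b}\kappa_s\big(\rho_\Sigma(\beta_1)\big)\,\rho_H(\beta_2).$$
All rates are nonnegative. Let $\bar g_s$ be the least concave majorant of $g_s$ on $[0,\infty)$, and set
$$D_p(b)=\min_{b_1+\dots+b_k=kb}\ \sum_{s=1}^k\big(\kappa_s(1)-\bar g_s(b_s)\big).\tag{2}$$

**STEP 1: Low-degree part.** Write $\sigma_s=\pi_s+\psi_s$, where $\pi_s$ contains the Hermite terms of degree below $p$. Store the polynomial map $x\mapsto W_2^{(s)}\pi_s(W_1^{(s)}x)$ through its coefficients. For $p=2$, this is one affine map per expert.

**STEP 2: Bit assignment.** Give expert $s$ the rate $b_s$ from (2). Up to an arbitrarily small error, $\bar g_s(b_s)$ is a mixture of two values of $g_s$. Divide the neurons between the two corresponding rates. A neuron with rate zero is deleted.

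**STEP 3: Neuron-wise quantization.** Quantize the two vectors of each neuron separately, at the rates $\beta_1,\beta_2$ of Definition 3.1. If the quantized input vector retains a fraction $\rho$ of the variance, the decoded neuron uses the activation $t\mapsto\mathbb E\,\psi_s(t+\sqrt{1-\rho}\,U)$, where $U\sim\mathcal N(0,1)$.

## 4 Rate–distortion guarantees

### 4.1 Summary of theoretical insights

1. **Only the low-degree part benefits from joint compression.** It has few coefficients, so it is almost free to store. For the rest of the layer, no code improves on treating neurons one at a time.

2. **Co-activation of experts cannot be exploited.** The router enters (2) only through the numbers $\mathbb E[G_s^2]$.

3. **Very low precision wastes bits.** A neuron is useful only if both of its vectors are known. Its gain at a small rate $b$ is $O(b^{p+1})$, so a small budget should be concentrated on some of the neurons.

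### 4.2 Data model and assumptions

**Weights and tokens.** All weights are independent, with law $\mathcal N(0,1/d)$ in $W_1^{(s)}$ and $\mathcal N(0,1/N)$ in $W_2^{(s)}$. The token is $x\sim\mathcal N(0,\Sigma)$. The matrices $\Sigma$ and $H$ are positive definite, with trace $d$ and spectral norm bounded by a constant.

**Router.** There are $k$ arbitrary non-random router vectors. Each $G_s$ is any measurable function of the $k$ router scores with values in $[0,1]$. This includes top-$l$ token-choice routing and shared experts. The router, the activations, $\Sigma$ and $H$ are known to the encoder and the decoder.

**Asymptotics.** The number $k$, the Lipschitz activations $\sigma_s$, the integer $p\ge2$ and the numbers $b,\varepsilon>0$ are fixed. We let $d,N\to\infty$ with $N\le d^{p-\varepsilon}$.

### 4.3 Main theoretical results

**Lemma 4.1 (Converse).** *Every code of rate at most $b$ has distortion at least $D_p(b)-o(1)$.*

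The lemma places no restriction on running time or on the form of $\hat F$. The method of Section 3.3 matches it.

**Theorem 4.2 (Rate–distortion function).** *There is a constant $C$ such that, for every $\delta\in(0,1/2)$, a polynomial-time code of rate at most*
$$b+\delta+C\,\frac{d^{p-1}}{N}\log\frac1\delta\tag{3}$$
*has distortion at most $D_p(b)+C\delta+o(1)$. Consequently, if $N/d^{p-1}\to\infty$, then*
$$\inf\{D:\ \text{codes of rate at most } b\}=D_p(b)+o(1).$$
*If $\hat\sigma_{s,q}=0$ for all $s$ and $1\le q<p$, this equality holds without the condition $N/d^{p-1}\to\infty$.*

For even activations, the formula with $p=2$ is therefore exact when $N$ is proportional to $d$. For general activations and a fixed ratio $N/d>2$, take $\delta=d/N$. The two bounds then differ by $O(\frac dN\log\frac Nd)$ in rate and $O(d/N)$ in distortion.

Now suppose that $\kappa_s=w_s\kappa$ for a common nonzero kernel $\kappa$, whose gain curve we call $g$. For ReLU experts this holds with
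$$w_s=(\nu_s\nu_s')^2\,\mathbb E[G_s^2].\tag{4}$$
Let $b^*$ be the smallest maximizer of $g(b)/b$.

**Corollary 4.3 (Optimal allocation).**

*(i) In every minimizer of (2), $w_s>w_t$ implies $b_s\ge b_t$.*

*(ii) We have $b^*>0$. For $0<b<b^*$, the gain $\bar g(b)$ is obtained by keeping a fraction $b/b^*$ of the neurons at rate $b^*$, and it is strictly larger than $g(b)$. If the $w_s$ are distinct, at most one expert in a minimizer has $0<b_s<b^*$.*

*(iii) If $\Sigma=H=I$, then $b^*\ge S_p/(4\ln2)>1.31$, where $S_p$ is the positive root of $e^S=(1+S)(1+pS)$.*

**Remark 4.4.** For ReLU and $p=2$, the kernel is $\kappa(\rho)=(\sqrt{1-\rho^2}+\rho\arcsin\rho-1)/(2\pi)$. With $\Sigma=H=I$, numerical evaluation gives $b^*\approx1.39$, split as $1.64$ bits for $W_1$ and $1.14$ bits for $W_2$. At half a bit per weight, pruning retains about $22\%$ of $\kappa(1)$. Giving every neuron the same rate retains about $12\%$.

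The metric (4) concerns squared output error, whereas Chowdhury et al. (2026) study classification margins. If errors carry a bounded positive weight $\omega(x)$ that depends on the router scores, our results apply with $\mathbb E[\omega G_s^2]$ in place of $\mathbb E[G_s^2]$. A rarely used expert can then need the most bits, as it does in their model.

A *gated* expert computes $W_2(\sigma_s(W_1x)\odot W_3x)$, where $W_3$ is an independent copy of $W_1$. Define
$$\kappa_s^{\rm ach}(\rho_1,\rho_2)=\mathbb E[G_s^2]\sum_{q\ge p}\hat\sigma_{s,q-1}^2\,\rho_1^{q-1}\rho_2,$$
$$\kappa_s^{\rm con}(\rho_1,\rho_2)=\mathbb E[G_s^2]\sum_{q\ge p}\hat\sigma_{s,q-1}^2\,\frac{(q-1)\rho_1^q+\rho_2^q}{q}.$$
For either kernel, the gain curve is the maximum of $\kappa_s(\rho_\Sigma(\beta_1),\rho_\Sigma(\beta_2))\,\rho_H(\beta_3)$ over $\beta_1+\beta_2+\beta_3=3b$. Formula (2), with $\kappa_s(1,1)$ in place of $\kappa_s(1)$, then defines $D_p^{\rm ach}$ and $D_p^{\rm con}$.

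**Theorem 4.5 (Gated experts).** *For gated experts, Lemma 4.1 holds with $D_p^{\rm con}$, and the first statement of Theorem 4.2 holds with $D_p^{\rm ach}$. For bilinear experts, where $\sigma(t)=t$, and $p=2$, the two functions coincide and give the optimal distortion up to $o(1)$.*

For one bilinear expert with $G_1=1$ and $\Sigma=H=I$, the limit is the convex envelope of $1-(1-4^{-b})^3$, and $b^*\approx1.37$.

Finally, the upper bound does not need random weights. Consider a fixed layer (1) with $\Sigma=H=I$. Index all its neurons by $j$, and let $s(j)$ be the expert of neuron $j$. Suppose neuron $j$ has input vector $a_j$ and output vector $\sqrt{d/N}\,c_j$, where $a_j,c_j$ are unit vectors. Say that the layer has *coherence at most $\Lambda\ge1$* if, for all functions $f_1,\dots,f_k$,
$$\mathbb E\Big\|\sum_jG_{s(j)}\,c_j\,f_{s(j)}(a_j\cdot x,\|x\|)\Big\|^2\le\Lambda\sum_j\mathbb E\big[G_{s(j)}^2\,f_{s(j)}(a_j\cdot x,\|x\|)^2\big].$$

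**Proposition 4.6 (Fixed weights).** *Suppose the coherence is at most a constant $\Lambda$. Suppose also that the average squared projection of the $a_j$ onto the span of the routers tends to zero. Then a randomized code has distortion at most $\Lambda(D_p(b)+C\delta)+o(1)$, at the rate (3) with $\log(N/\delta)$ in place of $\log(1/\delta)$.*

## 5 Conclusion

We found the optimal trade-off between storage and output error for a Gaussian MoE layer. An optimal code stores a low-degree polynomial for each expert, allocates bits by (2), and prunes neurons that would otherwise fall below a critical precision.

The lower bound concerns one layer with a fixed number of experts, and it assumes Gaussian weights and tokens. We have not tested the method on trained models. The exact limit remains open for deep stacks, for general gated experts, and for general activations when $N$ is proportional to an integer power of $d$.

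## Appendix A Preliminaries

We treat both kinds of expert together.

- For (1), set $m=1$, $\varphi_s=\sigma_s$ and $\kappa_s^{\rm con}=\kappa_s^{\rm ach}=\kappa_s$.
- For gated experts, set $m=2$ and $\varphi_s(t_1,t_2)=\sigma_s(t_1)t_2$.

In both cases $\|\nabla\varphi_s(t)\|\le C(1+\|t\|)$. We write $\kappa_s(\mathbf 1)$ for the common value of the two kernels when all arguments equal one.

**Normalization.** There are $n=kN$ neurons. A neuron index on $G$, $\varphi$, $\tau$ or $\kappa$ refers to the expert of that neuron. Write $x=\Sigma^{1/2}\xi$. Then
$$d^{-1/2}H^{1/2}F=N^{-1/2}\sum_{j=1}^nG_j\,c_j\,\varphi_j(a_j\xi).\tag{5}$$
The rows of $a_j\in\mathbb R^{m\times d}$ have law $\mathcal N(0,\Sigma/d)$, the vector $c_j$ has law $\mathcal N(0,H/d)$, and all are independent. They are linear functions of the standardized weights $\theta\sim\mathcal N(0,I_{(m+1)nd})$. Distortion is the squared $L^2$ error in (5). The gates depend only on $\Pi\xi$, where $\Pi$ is an orthogonal projection of rank at most $k$.

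Unmarked matrix norms are Frobenius norms, and information is measured in bits. Constants $C,c$ depend only on the fixed parameters. In Appendices B and C they may also depend on the integers $Q$ and $r$ introduced there.

Every gain curve satisfies $0\le g_s(b)\le Cb$. Hence $\bar g_s$ is nondecreasing and $C$-Lipschitz, and $D_p^{\rm con}$ and $D_p^{\rm ach}$ are Lipschitz uniformly in $d$.

**Hermite tensors.** The Wiener–Itô isometry identifies the degree-$q$ component of $\varphi_s$ with a symmetric tensor $\tau_{s,q}\in(\mathbb R^m)^{\otimes q}$. If $a$ has orthonormal rows, the degree-$q$ component of $\xi\mapsto\varphi_s(a\xi)$ is $(a^\top)^{\otimes q}\tau_{s,q}$.

For $m=1$, $\tau_{s,q}=\hat\sigma_{s,q}$. For $m=2$, it is $\hat\sigma_{s,q-1}/\sqrt q$ times the sum of the $q$ tensors with one factor $e_2$ and all other factors $e_1$. Therefore, for an $m\times m$ matrix $X$,
$$\big\langle\tau_{s,q},(X\otimes I^{\otimes(q-1)})\tau_{s,q}\big\rangle=\begin{cases}\hat\sigma_{s,q}^2X,&m=1,\\[2pt] \hat\sigma_{s,q-1}^2\big((q-1)X_{11}+X_{22}\big)/q,&m=2.\end{cases}\tag{6}$$
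For $R=\operatorname{diag}(\rho_1,\dots,\rho_m)$, we also have
$$\mathbb E[G_s^2]\sum_{q\ge p}\langle\tau_{s,q},R^{\otimes q}\tau_{s,q}\rangle=\kappa_s^{\rm ach}(\rho_1,\dots,\rho_m).\tag{7}$$

**Standard facts.** Besides Gaussian concentration, we use the following.

- **(F1)** A $u\times v$ standard Gaussian matrix has spectral norm above $\sqrt u+\sqrt v+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** A law at relative entropy $h$ nats from the standard Gaussian can be coupled with it at mean squared distance at most $2h$ (Talagrand, 1996).
- **(F3)** Let $U$ be a standard Gaussian vector, and let $P$ be the second moment matrix of $\mathbb E[U\mid Y]$. Then $I(U;Y)\ge-\frac12\log_2\det(I-P)$. For independent blocks $U_l$, we have $I((U_l)_l;Y)\ge\sum_lI(U_l;Y)$.
- **(F4)** For $\beta\ge0$, $\delta>0$ and all large $\ell$, some quantizer of $\mathcal N(0,I_\ell)$ uses at most $\ell(\beta+\delta)$ bits and has mean squared error at most $\ell4^{-\beta}$.

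For the last two, see Cover and Thomas (2006, Chapters 8 and 10).

## Appendix B Proof of Lemma 4.1

**Proof sketch.** The energy recovered by the best decoder equals the expected inner product of two networks drawn from the posterior. Only pairs of strongly aligned neurons contribute to this inner product, and listing those pairs takes $o(nd)$ bits. After conditioning on the list, we can bound both the recovered energy and the rate through two Gram matrices. A matrix inequality then separates the neurons.

**Proof.** We prove the bound $D_p^{\rm con}(b)-o(1)$ for $m=1,2$. Fix integers $Q\ge p$ and $r\ge1$.

**(i) Reduction to a tensor.** Define
$$T(\theta)=\sum_jG_j\otimes c_j\otimes\bigoplus_{q=p}^Q(a_j^\top)^{\otimes q}\tau_{j,q}\ \in\ L^2(\Pi\xi)\otimes\mathbb R^d\otimes\bigoplus_{q=p}^Q(\mathbb R^d)^{\otimes q}.\tag{8}$$
For two weight vectors $\theta,\theta'$,
$$\langle T(\theta),T(\theta')\rangle=\sum_{i,j}\langle c_i,c_j'\rangle\,K_{ij}(a_ia_j'^\top),\tag{9}$$
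where
$$K_{ij}(X)=\mathbb E[G_iG_j]\sum_{q=p}^Q\langle\tau_{i,q},X^{\otimes q}\tau_{j,q}\rangle.$$
Put $\mathcal E=\sum_jK_{jj}(I)$. The $c_j$ are independent and centered, so $\mathbb E\|T\|^2=\mathcal E+o(n)$.

Let $\xi'$ be an independent copy of $\xi$, and set $\tilde\xi=(I-\Pi)\xi+\Pi\xi'$. This vector is standard Gaussian and independent of $\Pi\xi$. Let $a_j^\circ=(a_ja_j^\top)^{-1/2}a_j$, which has orthonormal rows. Both $a_j-a_j^\circ$ and $a_j\Pi$ tend to zero in every moment.

Replace $a_j\xi$ by $a_j^\circ\tilde\xi$ in (5). Each summand changes by $o(1)$ in mean square. The cross terms have mean zero because of the $c_j$, so (5) also changes by $o(1)$.

Next, project orthogonally onto functions of $(\Pi\xi,\tilde\xi)$ with Hermite degrees $p,\dots,Q$ in $\tilde\xi$. The result is $N^{-1/2}$ times (8), with $a_j^\circ$ in place of $a_j$. Changing back to $a_j$ costs $o(1)$ for the same reason as before.

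Let $M$ consist of the encoded string and the seed. Applying the same projection to the normalized decoder output gives an estimate of $N^{-1/2}T$ from $M$, with root mean square error at most $\sqrt D+o(1)$. The conditional mean is the best such estimate, so
$$D\ge\frac{\mathcal E-\Gamma}{N}-o(1),\qquad\Gamma=\mathbb E\,\big\|\mathbb E[T\mid M]\big\|^2.\tag{10}$$

**(ii) Replicas.** Let $\theta^0=\theta$. Given $M$, draw $\theta^1,\dots,\theta^r$ independently from the posterior. Each $\theta^t$ is standard Gaussian, and $\mathbb E\langle T(\theta^t),T(\theta^u)\rangle=\Gamma$ for $t\ne u$.

Apply Lemma C.2 to obtain $Z$ and $\tilde\theta^0,\dots,\tilde\theta^r$. Write $Y=(\tilde\theta^1,\dots,\tilde\theta^r)$. By data processing and the chain rule,
$$I(\tilde\theta^0;Y\mid Z)\le I(\theta^0;\theta^1,\dots,\theta^r\mid Z)\le I(\theta;M)+\operatorname{Ent}(Z)\le(m+1)nd\,(b+o(1)).\tag{11}$$

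**(iii) Gram matrices.** Condition on $Z=z$. Let $\mathcal H$ be the Hilbert space of square-integrable random vectors in $\mathbb R^d$ under this conditional law. For each $t$, the $nm$ rows of the matrices $\tilde a_j^t$ are orthonormal in $\mathcal H$. So are the $n$ vectors $\tilde c_j^t$.

Define $\mathbf T^t$ by (8), using these elements of $\mathcal H$ and taking tensor products of $\mathcal H$ in place of $\mathbb R^d$. Then $\|\mathbf T^t\|^2=\mathcal E$. Lemma C.2(b) says that $\mathbb E_Z\langle\mathbf T^t,\mathbf T^u\rangle=\Gamma+o(n)$ for $t\ne u$.

Conditional expectation given $Y$ is an orthogonal projection on $\mathcal H$. Apply it in every factor $\mathcal H$. The resulting projection fixes $\mathbf S=\frac1r\sum_{t\ge1}\mathbf T^t$ and sends $\mathbf T^0$ to a tensor $\bar{\mathbf T}$. Hence $\|\bar{\mathbf T}\|^2\ge2\langle\mathbf T^0,\mathbf S\rangle-\|\mathbf S\|^2$. Averaging over $Z$ gives
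$$\mathbb E_Z\|\bar{\mathbf T}\|^2\ge2\Gamma-\Big(1-\frac1r\Big)\Gamma-\frac{\mathcal E}{r}-o(n)\ge\Gamma-\frac{\mathcal E}{r}-o(n).\tag{12}$$

Let $A$ be the $nm\times nm$ Gram matrix of the projected input rows of $\tilde\theta^0$, with $m\times m$ blocks $A_{ij}$. Let $B$ be the Gram matrix of its projected output vectors. Both lie between $0$ and $I$, and
$$\|\bar{\mathbf T}\|^2=\sum_{i,j}B_{ij}K_{ij}(A_{ij}).\tag{13}$$

**(iv) The cost of these matrices.** Keep $Z=z$ fixed and work in the eigenbasis of $\Sigma$. Let $U_l\in\mathbb R^{nm}$ collect the $l$-th standardized coordinates of all input rows of $\tilde\theta^0$. Let $P_l$ be the second moment matrix of $\mathbb E[U_l\mid Y]$. Then $A=\frac1d\sum_l\lambda_lP_l$.

Let $v$ range over an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_v$, and set
$$\beta_v=-\frac1{2d}\sum_l\log_2(1-v^\top P_lv).$$
The definition of $\rho_\Sigma$ gives $\alpha_v\le\rho_\Sigma(\beta_v)$. By (F3) and Hadamard's determinant inequality in this basis, $\sum_lI(U_l;Y)\ge d\sum_v\beta_v$.

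Apply the scalar case of (F3) to each standardized output coordinate, in the eigenbasis of $H$. This gives rates $\beta_i'$ with $B_{ii}\le\rho_H(\beta_i')$. All the blocks used are independent, so
$$d\sum_v\beta_v+d\sum_i\beta_i'\le I(\tilde\theta^0;Y\mid Z=z).\tag{14}$$

**(v) Separating the neurons.** For each neuron $i$ and each $e\le m$, choose an eigenvector $v_{i,e}$ at random, giving $v$ probability $v(i,e)^2$. The diagonal entry of $A^q$ at position $(i,e)$ is then $\mathbb E\,\alpha_{v_{i,e}}^q$.

Apply Lemma C.3 to (13), use (6), and add the nonnegative terms with $q>Q$. This yields
$$\|\bar{\mathbf T}\|^2\le\sum_iB_{ii}\,\mathbb E\,\kappa_i^{\rm con}(\alpha_{v_{i,1}},\dots,\alpha_{v_{i,m}})\le\sum_i\mathbb E\,g_{s(i)}^{\rm con}(\mathsf b_i),$$
where $\mathsf b_i=\big(\beta_i'+\sum_e\beta_{v_{i,e}}\big)/(m+1)$.

Each $v$ is a unit vector, so $\sum_{i,e}\mathbb E\beta_{v_{i,e}}=\sum_v\beta_v$. After averaging over $Z$, inequalities (11) and (14) give $\frac1n\sum_i\mathbb E\,\mathsf b_i\le b+o(1)$. Jensen's inequality for $\bar g_s^{\rm con}$, applied within each expert, now gives
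$$\frac1N\,\mathbb E_Z\|\bar{\mathbf T}\|^2\le\sum_s\kappa_s(\mathbf 1)-D_p^{\rm con}(b)+o(1).$$
Together with (10) and (12), this shows
$$D\ge D_p^{\rm con}(b)-\Big(\sum_s\kappa_s(\mathbf 1)-\frac{\mathcal E}N\Big)-\frac1r\sum_s\kappa_s(\mathbf 1)-o(1).$$
The term in parentheses is a tail of the Hermite series, so it tends to zero as $Q\to\infty$, uniformly in $d$. Since $Q$ and $r$ were arbitrary, the lemma follows. ∎

## Appendix C Lemmas used to prove Lemma 4.1

Set $\eta=d^{-1/10}$. Let $\chi(X)$ equal $1$ for $\|X\|\le\eta$ and $0$ for $\|X\|\ge2\eta$, and let it be linear in $\|X\|$ in between. Write $K_{ij}^{\rm sm}=\chi K_{ij}$ and $K_{ij}^{\rm lg}=K_{ij}-K_{ij}^{\rm sm}$.

On bounded sets, $|K_{ij}(X)|\le C\|X\|^p$. Hence both parts are $C$-Lipschitz on bounded sets, uniformly in $d$.

**Lemma C.1.** *With probability at least $1-e^{-cd}$, the weight vector $\theta$ is* good, *in the following sense. All $\|a_j\|$ and $\|c_j\|$ are at most $3$. Moreover, for every $u\in\mathbb R^{m\times d}$ with $\|u\|\le3$ and every $i$:*

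*(a) at most $C\eta^{-2}$ indices $j$ have $\|ua_j^\top\|>\eta$;*

*(b) $\big\|\sum_jK_{ij}^{\rm sm}(ua_j^\top)\,c_j\big\|\le d^{-c}$.*

**Proof.** The norm bounds follow from Gaussian concentration.

For each nonempty $S\subseteq[n]$, stack the matrices $a_j$ with $j\in S$. Apply (F1) to the underlying standard Gaussian matrix, with $t^2=2d+4|S|\ln(2n)$. By a union bound, outside an event of probability $e^{-d}$,
$$\sum_{j\in S}\|ua_j^\top\|^2\le C\Big(1+\frac{|S|\log d}{d}\Big)\qquad\text{for all }S\text{ and all }\|u\|\le3.$$
Thus the $l$-th largest value of $\|ua_j^\top\|^2$ is at most $C(1/l+\log d/d)$. This proves (a). Since $p\ge2$, it also gives
$$\sum_jK_{ij}^{\rm sm}(ua_j^\top)^2\le C\sum_{l\ge1}\min(\eta^2,1/l)^p+Cn\Big(\frac{\log d}d\Big)^p\le C\varrho^2,$$
where $\varrho^2=\eta^2+d^{-\varepsilon}\log^pd$.

Now condition on the $a_j$. For fixed $u$ and $i$, the vector in (b) is centered Gaussian with covariance at most $C\varrho^2I/d$. For any constant $C'$, its norm is therefore $O(\varrho\sqrt{\log d})$ outside an event of probability $e^{-C'd\log d}$.

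The vector depends on $i$ only through $s(i)$. The ball $\|u\|\le3$ has a net of spacing $1/(nd)$ with $e^{O(d\log d)}$ points. Moving $u$ to the net changes the vector by at most $C/d$, since all $\|c_j\|\le3$. A union bound proves (b). ∎

**Lemma C.2.** *Let $\theta^0,\dots,\theta^r$ be standard Gaussian weight vectors with any joint law. There are a finite-valued function $Z$ of them, with entropy $\operatorname{Ent}(Z)=o(nd)$, and random vectors $\tilde\theta^0,\dots,\tilde\theta^r$ such that:*

*(a) each $\tilde\theta^t$ is drawn from $(\theta^t,Z)$ using fresh randomness, and is standard Gaussian conditionally on $Z$;*

*(b) for $t\ne u$,*
$$\mathbb E\langle T(\theta^t),T(\theta^u)\rangle=\mathbb E\sum_{i,j}\tilde y_{ij}K_{ij}(\tilde X_{ij})+o(n),$$
*where $\tilde X_{ij}=\mathbb E[\tilde a_i^t(\tilde a_j^u)^\top\mid Z]$ and $\tilde y_{ij}=\mathbb E[\langle\tilde c_i^t,\tilde c_j^u\rangle\mid Z]$.*

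**Proof.** *Construction.* If some $\theta^t$ is not good, set $Z=\bot$. Otherwise, let $Z$ record, for all $t\ne u$, the set
$$J^{tu}=\{(i,j):\|a_i^t(a_j^u)^\top\|>\eta\}$$
and the entries of the listed matrices to precision $1/d$. By Lemma C.1(a), each row and each column of $J^{tu}$ contains at most $Cd^{1/5}$ pairs. Hence
$$\operatorname{Ent}(Z)\le Cnd^{1/5}\log d\le Cnd^{1/4}.$$

The law of $\theta^t$ given $Z=z$ has relative entropy at most $\ln(1/\mathbb P(Z=z))$ from the standard Gaussian. Draw $\tilde\theta^t$ from the coupling in (F2). This gives (a).

Define $e_i^t\ge0$ by
$$(e_i^t)^2=\mathbb E\big[\|a_i^t-\tilde a_i^t\|^2+\|c_i^t-\tilde c_i^t\|^2\ \big|\ Z\big].$$
Then $\mathbb E\sum_i(e_i^t)^2\le C\operatorname{Ent}(Z)/d$. By Cauchy–Schwarz,
$$\mathbb E\sum_ie_i^t\le Cnd^{-3/8}.\tag{15}$$

Fix $t\ne u$ and write $J=J^{tu}$. By (a), the input rows of each $\tilde\theta^t$ form an orthonormal system in conditional $L^2$, and so do its output vectors. Bessel's inequality and Cauchy–Schwarz give
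$$\sum_j|\tilde y_{ij}|\,\|\tilde X_{ij}\|\le\sqrt m\quad\text{for each }i,\qquad\sum_i|\tilde y_{ij}|\,\|\tilde X_{ij}\|\le\sqrt m\quad\text{for each }j.\tag{16}$$

The event $Z=\bot$ has probability at most $Ce^{-cd}$. It contributes $o(1)$ to the right side of (b) by (16). It contributes $o(1)$ to the left side because $\mathbb E\|T\|^4$ is polynomial in $d$. Assume from now on that $Z\ne\bot$.

*The left side.* Define $\bar X_{ij}$ and $\bar y_{ij}$ like $\tilde X_{ij}$ and $\tilde y_{ij}$, using the original weights. In (9), the terms $K^{\rm sm}$ contribute at most $3nd^{-c}$ by Lemma C.1(b). The terms $K^{\rm lg}$ vanish outside $J$. On $J$, their arguments are determined by $Z$ up to $C/d$. Therefore
$$\mathbb E\big[\langle T(\theta^t),T(\theta^u)\rangle\mid Z\big]=\sum_{(i,j)\in J}\bar y_{ij}K_{ij}^{\rm lg}(\bar X_{ij})+o(n).\tag{17}$$

*Comparison with the right side.* By Cauchy–Schwarz, both $\|\tilde X_{ij}-\bar X_{ij}\|$ and $|\tilde y_{ij}-\bar y_{ij}|$ are at most $3(e_i^t+e_j^u)$. Replacing bars by tildes in (17) thus changes the sum by at most $Cd^{1/5}\sum_i(e_i^t+e_i^u)$. This has expectation $o(n)$ by (15).

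It remains to restore the omitted terms. On $J$, we have $|K_{ij}^{\rm sm}(\tilde X_{ij})|\le C\eta\|\tilde X_{ij}\|$. Outside $J$, we have $\|\bar X_{ij}\|\le\eta$, so
$$|K_{ij}(\tilde X_{ij})|\le C\|\tilde X_{ij}\|^2\le C\|\tilde X_{ij}\|\,(\eta+e_i^t+e_j^u).$$
By (16), the omitted terms total at most $C\big(\eta n+\sum_i(e_i^t+e_i^u)\big)$. This also has expectation $o(n)$. ∎

**Lemma C.3.** *For positive semidefinite matrices $A\in\mathbb R^{nm\times nm}$ and $B\in\mathbb R^{n\times n}$,*
$$\sum_{i,j}B_{ij}K_{ij}(A_{ij})\le\sum_iB_{ii}\,\mathbb E[G_i^2]\sum_{q=p}^Q\big\langle\tau_{i,q},\big((A^q)_{ii}\otimes I^{\otimes(q-1)}\big)\tau_{i,q}\big\rangle.$$

**Proof.** Fix $q\ge2$. Embed $\tau_{i,q}$ in $(\mathbb R^{nm})^{\otimes q}$ by placing every factor in block $i$, and call the result $t_i$. In a product eigenbasis of $A$, the arithmetic–geometric mean inequality gives
$$A^{\otimes q}\preceq L:=\frac1q\sum_{h=1}^qI^{\otimes(h-1)}\otimes A^q\otimes I^{\otimes(q-h)}.$$
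Hence $[\langle t_i,A^{\otimes q}t_j\rangle]_{ij}\preceq[\langle t_i,Lt_j\rangle]_{ij}$.

Every term of $L$ has an identity factor, because $q\ge2$. Distinct blocks are orthogonal, so the matrix on the right is diagonal. By the symmetry of $\tau_{i,q}$, its $i$-th entry is the inner product in the statement.

The matrix $[B_{ij}\mathbb E(G_iG_j)]_{ij}$ is positive semidefinite by the Schur product theorem. Take its trace inner product with both sides and sum over $q$. ∎

## Appendix D Proof of Theorem 4.2

**Proof sketch.** The low-degree part lies in a space of dimension $O(d^p)$ and can be rounded directly. The remaining errors of different neurons are independent and centered, so it suffices to analyze one neuron.

**Proof.** We prove the upper bound with $D_p^{\rm ach}$ for $m=1,2$, counting real arithmetic operations for the running time. Write $\varphi_s=\pi_s+\psi_s$, where $\pi_s$ contains the Hermite terms of degree below $p$.

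**(i) The low-degree part.** The map $N^{-1/2}\sum_{j:s(j)=s}c_j\pi_s(a_j\xi)$ lies in a space of polynomial maps of dimension $J\le Cd^p$. Its expected squared $L^2$ norm is at most $C$.

Round its orthonormal Hermite coefficients to multiples of $\delta/\sqrt J$. The $L^2$ error is at most $\delta$, and multiplying by $G_s$ does not increase it. Encode each resulting integer $z$ with $O(\log(2+|z|))$ bits. By Jensen's inequality, the expected length is at most $CJ\log(1/\delta)$. This is the last term of (3). If $\pi_s$ is constant, we may take $J=d$.

**(ii) The vectors.** Take a minimizer of (2). Each $\bar g_s(b_s)$ is within $\delta$ of a mixture of two values of $g_s$ with mean rate $b_s$. Divide the neurons accordingly, rounding in favor of the cheaper rate. This loses $O(1/N)$ in gain.

Consider an input row with assigned rate $\beta$. Cap its waterfilling rates at $\log_2(1/\delta)$ and round them down to multiples of $\delta$. Group together coordinates that have equal rates and whose eigenvalues lie in a common interval of length $\delta$. The number of groups is bounded in terms of $\delta$.

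Split each group into blocks of a constant length $\ell(\delta)$ and apply (F4). Reconstruct each block by the centroid of its quantization cell, and reconstruct the leftover coordinates by zero. This uses at most $\beta+\delta$ bits per coordinate. The retained variance is at least $\rho_\Sigma(\beta)-C\delta-o(1)$. Treat the output vectors in the same way. Since the block length is constant, the running time is polynomial.

**(iii) One neuron.** Let $\hat a,\hat c$ be the reconstructions. The centroid property gives
$$\mathbb E\,a\hat a^\top=\mathbb E\,\hat a\hat a^\top=R=\operatorname{diag}(\rho_1,\dots,\rho_m),\qquad\mathbb E\langle c,\hat c\rangle=\mathbb E\|\hat c\|^2=\rho',\qquad\mathbb E\hat c=0.$$
Decode the neuron as $G_s\,\hat c\,\psi_R(\hat a\xi)$, where
$$\psi_R(t)=\mathbb E\,\psi_s\big(t+(I-R)^{1/2}U\big),\qquad U\sim\mathcal N(0,I_m).$$

The matrices $aa^\top$, $a\hat a^\top$ and $\hat a\hat a^\top$ are sums over independent blocks, and they concentrate at $I$, $R$ and $R$. Also,
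$$\mathbb E\|\hat a\Pi\|^2\le\mathbb E\|a\Pi\|^2=O(1/d).$$
Thus $(a\xi,\hat a\xi)$ is, up to $o(1)$ in every moment, a Gaussian pair $(V,\hat V)$ with these covariances that is independent of $\Pi\xi$.

For this pair, $\psi_R(\hat V)=\mathbb E[\psi_s(V)\mid\hat V]$. Its second moment is $\sum_{q\ge p}\langle\tau_{s,q},R^{\otimes q}\tau_{s,q}\rangle$. By (7),
$$\mathbb E\,G_s^2\,\big\|c\,\psi_s(a\xi)-\hat c\,\psi_R(\hat a\xi)\big\|^2=\kappa_s(\mathbf 1)-\rho'\,\kappa_s^{\rm ach}(\rho_1,\dots,\rho_m)+o(1).\tag{18}$$

**(iv) Summing the errors.** For fixed $\xi$, the errors of different neurons are independent. They are centered because $\mathbb Ec=\mathbb E\hat c=0$. Summing (18) and dividing by $N$ gives at most $D_p^{\rm ach}(b)+C\delta+o(1)$. The rounding error from (i) adds at most $C\delta$.

For the claimed equality, apply this code with $b-2\delta$ in place of $b$. Under either hypothesis of the theorem, part (i) costs $o(1)$ bits per weight. Let $\delta\to0$, and use Lemma 4.1 and the Lipschitz continuity of $D_p$. ∎

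## Appendix E Proofs of the remaining results

**Proof of Corollary 4.3.**

(i) A mixture of rates with mean $b$ has at least half of its mass on $[0,2b]$. Hence $\bar g(b)<\kappa(1)$. The function $\bar g$ is concave and tends to $\kappa(1)$, so it is strictly increasing. If $w_s>w_t$ and $b_s<b_t$, exchanging the two rates strictly decreases (2).

(ii) Near zero, $g(b)=O(b^{p+1})$. The continuous function $g(b)/b$ therefore tends to zero both at $0$ and at $\infty$, so $b^*$ exists and is positive. The line through the origin and $(b^*,g(b^*))$ lies above $g$, strictly so on $(0,b^*)$. It therefore equals $\bar g$ on $[0,b^*]$.

If two experts with different $w_s$ had rates in $(0,b^*)$, moving bits to the one with larger $w_s$ would decrease (2).

(iii) Put $t_i=\beta_i\ln4$ and $S=t_1+t_2$. We are maximizing $\kappa(1-e^{-t_1})(1-e^{-t_2})/S$. The maximum is interior, and the first-order conditions are
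$$e^{t_2}=1+S,\qquad e^{t_1}=1+\frac{\rho\,\kappa'(\rho)}{\kappa(\rho)}\,S,\qquad\rho=1-e^{-t_1}.$$
Since $\rho\kappa'(\rho)\ge p\,\kappa(\rho)$, we obtain $e^S\ge(1+S)(1+pS)$.

The Taylor coefficients of $e^S-(1+S)(1+pS)$ change sign once, from negative to positive. This function therefore has a unique positive root $S_p$, and $S\ge S_p$. Finally, $e^{3.65}<4.65\cdot8.3$, so $S_p\ge S_2>3.65$. Hence $b^*=S/(4\ln2)>1.31$. ∎

**Proof of Theorem 4.5.** Appendices B–D prove both bounds for $m=2$. For a bilinear expert, only $q=2$ contributes, and
$$\kappa^{\rm con}(\rho_1,\rho_2)=\tfrac12\kappa^{\rm ach}(\rho_1,\rho_1)+\tfrac12\kappa^{\rm ach}(\rho_2,\rho_2).$$
The converse gain at rates $(\beta_1,\beta_2,\beta_3)$ is thus achieved by an equal mixture of $(\beta_1,\beta_1,\beta_3)$ and $(\beta_2,\beta_2,\beta_3)$. This mixture has the same mean rate. Since $\kappa^{\rm ach}\le\kappa^{\rm con}$, the two concave majorants agree. Here $\pi_s=0$, so no low-degree part needs to be stored. ∎

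**Proof of Proposition 4.6.** We modify the code of Appendix D. The low-degree part now has squared norm at most $CN$ by the triangle inequality, which accounts for the factor $\log(N/\delta)$.

Use the seed to assign each neuron independently to one of its two rates. For each unit weight vector $a$, also use the seed to draw a Haar orthogonal matrix $O$ and an independent radius $\mathsf r$ such that $\mathsf rOa\sim\mathcal N(0,I/d)$. Quantize $\mathsf rOa$ and rotate the result back by $O^\top$.

The overlaps concentrate as before, since $\mathsf r\to1$. The law of $\hat a$ is invariant under rotations that fix $a$, so $\mathbb E\|\Pi\hat a\|^2\le C(\|\Pi a\|^2+1/d)$. Thus (18) holds for all but $o(N)$ neurons, and the remaining neurons have bounded mean squared error.

The construction is equivariant in law under rotations. The mean error of neuron $j$ therefore has the form $G_jc_jf_{s(j)}(a_j\cdot x,\|x\|)$. By independence, the total mean squared error is the sum of the variances plus the squared norm of the sum of the means. The coherence assumption bounds this by $\Lambda$ times the sum of the individual mean squared errors, which proves the claim. ∎
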